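# Neural Circuits for Regular Patterns with Few Threshold Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Legenstein and Maass showed that $\Theta(\log n)$ threshold gates are needed to decide whether a feature $a$ occurs to the left of a feature $b$ in an array of $n$ positions. We ask the same question for every arrangement of features that is described by a fixed regular language, with empty positions ignored. For feedforward circuits with arbitrary depth and weights we prove two gap theorems with decidable criteria. The number of gates needed is either $O(\log n)$ or $\Omega(n/\log n)$, and it is either $O(1)$ or $\Omega(\log\log n)$. The bound $\Omega(n/\log n)$ applies already to three different features in a prescribed order, even if winner-take-all gates are allowed. Several growth rates occur up to $\log n$. Deciding whether the reported features spell exactly $abba$, $abaca$, $aaba$ or $abab$ takes $\Theta(1)$, $\Theta(\log\log n)$, $(\log n)^{1/2+o(1)}$ and $\Theta(\log n)$ threshold gates, respectively.

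## 1 Introduction

A sensory map reports where local features are present, and later stages of processing have to recognize how these features are arranged. For the simplest arrangement, "some $a$ lies to the left of some $b$", the optimal number of threshold gates was shown to be $\Theta(\log n)$ in (Legenstein and Maass, 2001). It was also shown there that three gates suffice for this function $P^n_{LR}$ if two of them are winner-take-all gates. Both circuits locate the leftmost $a$ and the rightmost $b$. It is not clear how far this idea reaches. What does it cost to examine the second $a$, or to look for a $b$ between an $a$ and a $c$? Which arrangements can be recognized with few gates at all?

Let $\Sigma$ be a finite set of features, which we also call letters. The input has one bit for each of the $n$ positions and each letter. It *spells* the word obtained by listing the active inputs from left to right, where letters at the same position are listed in a fixed order. For a regular language $L\subseteq\Sigma^*$, let $P_L^n$ be the Boolean function that tells whether this word is in $L$. Thus $P^n_{LR}=P^n_L$ for $L=\Sigma^*a\Sigma^*b\Sigma^*$, with $b$ listed before $a$.

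A threshold gate tests an inequality $\sum_i w_ix_i\ge\theta$. A winner-take-all gate has one output for each input, and output $i$ is 1 exactly if $w_ix_i>w_jx_j$ for all $j\ne i$. We write $T_L(n)$ for the least number of gates in a feedforward threshold circuit for $P^n_L$. Depth, fan-in and weights are unrestricted, and constants may depend on $L$.

It turns out that $T_L$ is governed largely by the places where the order of two adjacent letters matters. A *swap* of $L$ is a tuple $(u,c,d,v)$ of words $u,v$ and letters $c,d$ such that exactly one of $ucdv$ and $udcv$ lies in $L$. The swap is *inner* if each of $u$ and $v$ contains a letter from $\{c,d\}$. We call $L$

- *crowded* if for every $k$ it has an inner swap where $d$ occurs at least $k$ times in $uv$;
- *deep* if for every $k$ it has a swap where $d$ occurs at least $k$ times in $u$ and at least $k$ times in $v$;
- *periodic* if for some $u,d,v$ the truth value of $ud^jv\in L$ is not eventually constant in $j$.

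Every deep language is crowded. Theorems 2.1, 2.3 and 2.5 give the following classification.

| Property of $L$ | $T_L(n)$ |
|---|---|
| no inner swap, not periodic | $O(1)$ |
| an inner swap, neither crowded nor periodic | $\Omega(\log\log n)$ and $O(\log n)$ |
| crowded or periodic, not deep | $\Theta(\log n)$ |
| deep | $\Omega(n/\log n)$ and $O(n)$ |

Theorem 3.2 shows that both bounds in the second row are attained. Theorem 3.3 shows that the single word $aaba$ lies strictly between them: it needs $\sqrt{\log n}$ gates, up to a factor $O(\log\log n)$.

The closest earlier classification concerns AND and OR gates of unbounded fan-in (Göller and Manuel, 2026). There a regular language has constant, almost logarithmic or linear complexity, and $o(\log n)$ gates imply $O(1)$ gates. That article names threshold gates as a direction for further work. By Theorems 3.2 and 3.3, its lower gap does not carry over to them.

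The communication complexity of regular languages was classified in (Tesson and Thérien, 2005), where commutation properties of letters also play a central role. Two-way communication does not determine $T_L$, however. The pattern "$a$, then $b$, then $c$" has a protocol with $O(\log n)$ bits, although it is deep. Threshold circuits for particular tasks have been studied for two-dimensional maps (Uchizawa et al., 2015), for indexing (Lynch et al., 2017) and for string matching (Golovnev et al., 2019). Borrowed techniques are credited where they are used.

## 2 Detection of Regular Patterns

Fix a deterministic automaton for $L$ with $Q$ states. We use two pumping properties.

**property 1:** For $j\ge Q$, the truth value of $ud^jv\in L$ depends on $j$ only modulo $Q!$. If $L$ is not periodic, it does not depend on $j\geq Q$ at all.

**property 2:** Let $(u,c,d,v)$ be a swap. If $d$ occurs more than $Q^2$ times in $v$, then $v=v_1dzv_2$, where $dz$ can be replaced by any $(dz)^j$, $j\ge0$, without changing the membership of $ucdv$ or $udcv$. The same holds for $u$, and for $u$ and $v$ simultaneously.

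For property 2, run the automaton on both words and find two occurrences of $d$ that are preceded by the same pair of states. For fixed $c,d$, the words $u\#v$ that come from swaps form a regular language. By property 2 it suffices to test $k=2Q^2+1$ in the definitions of crowded and deep. Together with property 1, this makes all conditions in the table decidable.

We begin with the upper bounds.

**Theorem 2.1.** *Let $L$ be regular. If $L$ is not deep, then $T_L(n)=O(\log n)$. If $L$ has no inner swap and is not periodic, then $T_L(n)=O(1)$.*

The difficulty is to compare, say, the second $a$ with the third-to-last $b$. We will obtain corrupted encodings of their positions and compare these without decoding them completely. The check bits in the following lemma form an error-reduction code in the sense of (Spielman, 1996).

**Lemma 2.2.** *There is a constant $\delta>0$ with the following property. For every power of two $m$ there are an encoding $E$ of $m$-bit numbers by strings of a common length at most $5m$, and a circuit of $O(m)$ threshold gates that decides whether $x<y$ from any strings within Hamming distance $\delta m$ of $E(x)$ and $E(y)$.*

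**Proof:** Put $m_j=m/2^j$, $r_j=m/4^j$ and $e_j=\delta m/8^j$. Let $J$ be the least index with $e_J<1$. We define encodings $E_j$ of $m_j$-bit numbers that tolerate $e_j$ errors, and take $E=E_0$.

Let $E_J$ be the identity. For $j<J$, split $x$ into its high half $x'$ and its low half $x''$. Then $E_j(x)$ consists of the string $z=E_{j+1}(x')E_{j+1}(x'')$, a tag of $r_j$ bits for $x'$, and $r_j$ check bits for $z$. The ratio of the length to $m_j$ increases by $2^{1-j}$ at level $j$, so it is at most 5. Note that $E_j(x)$ contains the bits of $x$ at fixed places.

*Tags.* A Hamming ball of radius $4e_j$ in dimension at most $m_j$ has at most $V=(4^j/\delta)^{4e_j}$ points. For small $\delta$ we have $V^2<2^{r_j}$ for all $j<J$. So tags can be chosen greedily such that distinct $x',y'$ at distance at most $4e_j$ get tags at distance more than $4e_j$. Hence $E_{j+1}(x')$ with its tag and $E_{j+1}(y')$ with its tag differ in more than $4e_j$ places whenever $x'\neq y'$. Their corrupted versions differ in at most $2e_j$ places exactly if $x'=y'$. This can be tested with $O(m_j)$ gates.

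*Check bits.* Join each bit of $z$ by $D=208$ edges to independently chosen random checks. Each check is the parity of the bits along its edges. The probability that some set of $i$ bits, $1\le i\le2e_j$, has fewer than $(D-3)i$ neighbors is at most

$$\binom{5m_j}{i}\binom{Di}{3i}\Big(\frac{Di}{r_j}\Big)^{3i}\le\Big(\frac{15D^6m_ji^2}{r_j^3}\Big)^i\le(60D^6\delta^2)^i .$$

For small $\delta$ these bounds sum to less than 1. Fix a graph with no such set.

Given a string with at most $e_j$ errors, flip every bit of $z$ for which more than half of its edges lead to violated checks. This takes $O(m_j)$ gates. Let $X$ and $W$ be the sets of wrong bits of $z$ before and after flipping. Choose $W'\subseteq W$ of size $\min(|W|,\lfloor e_j\rfloor)$, and put $A=X\cup W'$.

At most $6|A|\le12e_j$ edges from $A$ share their check with another edge from $A$. At most $e_j$ further edges from $A$ end in a corrupted check. For every remaining edge from $A$, the check is violated exactly if the bit is in $X$. Each bit of $W'$ therefore has at least $D/2$ edges of the first two kinds. So $|W'|\le26e_j/D=e_j/8<\lfloor e_j\rfloor$. It follows that $W'=W$, and at most $e_{j+1}$ errors remain.

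At level $j$ the circuit tests whether $x'=y'$ and reduces the errors in both strings. It passes on the encodings of the low halves if $x'=y'$, and those of the high halves otherwise. At level $J$ no errors remain, and one gate compares the two numbers. The total size is $O(\sum_jm_j)=O(m)$. ∎

**Proof of Theorem 2.1:** Call an occurrence of a letter *extreme* if it is among the first $k$ or the last $k$ occurrences of that letter. Since $L$ is not deep, we can choose $k\geq1$ so that every swap exchanges two extreme occurrences. We claim that membership in $L$ is determined by

1. the number of occurrences of each letter, counted up to $2k+Q$;
2. the number of occurrences of each letter modulo $Q!$;
3. the relative order of the extreme occurrences, each named by its letter and its rank from the left or right.

Suppose first that two words have equal letter counts. Match the $i$th occurrences of each letter. One word can be sorted into the other by adjacent transpositions that exchange only pairs whose order differs in the two words. If item 3 agrees, none of these transpositions is a swap, so membership agrees.

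In particular, we may gather the non-extreme occurrences of a letter directly behind its $k$th occurrence. If two words agree in items 1–3, property 1 then allows us to make their letter counts equal without changing membership or item 3. This proves the claim.

If $L$ is not periodic, item 2 is not needed. If $L$ has no inner swap, every swap exchanges two first occurrences or two last occurrences. Then we can take $k=1$, and the sorting argument needs only the order among the first occurrences and the order among the last occurrences.

For any list of inputs marked with signs, one gate with weights $\pm2^{-i}$ tells whether there is an active input and the first one has sign $+$. We call this device from (Legenstein and Maass, 2001) a *priority gate*. A constant number of priority gates yields the two orders just mentioned. Item 1 also takes $O(1)$ gates, so the second statement of the theorem follows.

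Item 2 takes $O(\log n)$ gates by long division. Each binary digit of the quotient is a threshold function of the inputs and the higher digits, and the remainder is then a linear form with $Q!$ possible values.

For item 3, number the inputs in reading order by $m$-bit numbers, where $m=O(\log n)$ is a power of two. We isolate occurrences by hashing, as is done for rare letters in (Göller and Manuel, 2026). For each bit position $t$ of $E$, choose a random function $h_t:\{0,1\}^m\to\{1,\dots,H\}$. Two given numbers collide under more than $\delta m/k^2$ of these functions with probability at most $2^{5m}H^{-\delta m/k^2}$. For a large constant $H$ this is less than $4^{-m}$, so we can fix functions for which it never happens.

Let $p$ be the $i$th occurrence of $d$, where $i\le k$. For each $t$, a constant number of priority gates determines the order in which the values of $h_t$ first appear among the occurrences of $d$. For each value, one more priority gate computes bit $t$ of $E(q)$, where $q$ is the first occurrence with this value. With $O(1)$ further gates we select the bit that belongs to the $i$th value to appear.

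If $h_t$ is injective on the first $i$ occurrences of $d$, the selected bit is bit $t$ of $E(p)$. So $O(m)$ gates produce $E(p)$ with at most $\delta m$ errors. Occurrences counted from the right are treated symmetrically, and item 1 tells which occurrences exist. A constant number of applications of Lemma 2.2 now yields item 3. The output is a function of $O(1)$ bits. ∎

We turn to lower bounds. Number the gates of a circuit $1,\dots,s$ in topological order. Gate $t$ tests whether $S_t(x)\ge\theta$. Here $S_t$ is a linear form in the inputs, and the outputs of the earlier gates select $\theta$ from a set $\Theta_t$ of at most $2^s$ numbers. The *trace* of an input is the list of all gate outputs. Our lower bounds use only Boolean inputs with at most one letter per position.

**Theorem 2.3.** *Let $L$ be regular. If $L$ has an inner swap, then $T_L(n)=\Omega(\log\log n)$. If $L$ is crowded or periodic, then $T_L(n)=\Omega(\log n)$.*

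The idea is that some gate must operate close to its threshold in order to compare the positions of $c$ and $d$. We use the other occurrences of these two letters as noise that prevents this.

Fix a swap $(u,c,d,v)$. Divide the array into *cells* of two adjacent positions, with gaps of $|uv|$ positions before, between and after them. In a cell, $c$ is always placed on the left and $d$ on the right. Let $f_t(x)$ and $g_t(x)$ be the weights in $S_t$ of $c$ and $d$ in cell $x$.

Let $A$ be a set of cells. A *background* for $A$ is an input that spells some $u'$ to the left of $A$ and some $v'$ to the right of $A$, is empty in between, and for which $(u',c,d,v')$ is a swap. Its contribution to $S_t$ is denoted by $\rho_t$.

A *candidate* is a tuple $(t,\theta,x,y)$ with $\theta\in\Theta_t$ and $x<y$ in $A$, such that $|f_t(x)-f_t(y)|$ and $|g_t(x)-g_t(y)|$ are both positive and at most $\operatorname{diam}g_t(A)$. Its *width* $\gamma$ is the smaller of these two numbers. A background *hits* the candidate if

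$$|f_t(y)+g_t(x)+\rho_t-\theta|\le\gamma .$$

**Lemma 2.4.** *If the circuit computes $P^n_L$ and $|A|>4^s$, then every background for $A$ hits a candidate.*

**Proof:** Let $[x,y]$ be the background with $c$ added in cell $x$ and $d$ added in cell $y$. There is a set $A'\subseteq A$ of more than $2^s$ cells $x$ for which $[x,x]$ has the same trace. This trace fixes a threshold $\theta_t$ for every gate.

For $x<y$ in $A'$, the input $[y,x]$ has the opposite output. Label the pair $x<y$ with the first gate $t$ at which its trace deviates. Then $\theta_t$ separates $S_t([y,x])$ from both $S_t([x,x])$ and $S_t([y,y])$. This shows that both differences are positive and that the displayed inequality holds. It also shows that $\theta_t-\rho_t-f_t(y)$ lies between $g_t(x)$ and $g_t(y)$.

Assign to each $y\in A'$ the set of labels of the pairs $x<y$. Two cells $x<y$ get the same set. So the label $t$ of $x<y$ is also the label of some pair $x_0<x$. Hence both $\theta_t-\rho_t-f_t(x)$ and $\theta_t-\rho_t-f_t(y)$ lie in the convex hull of $g_t(A)$. Thus $|f_t(x)-f_t(y)|\le\operatorname{diam}g_t(A)$, and $(t,\theta_t,x,y)$ is a candidate. ∎

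**Proof of Theorem 2.3:** Put $M=8^s+1$ and $\varepsilon=1/(s2^{s+1}M^2)$. A set $A$ with $4^s<|A|\le M$ has at most $1/(2\varepsilon)$ candidates. So we contradict Lemma 2.4 if we find such a set, together with a random background that hits each candidate with probability at most $\varepsilon$.

**case 1: $L$ has an inner swap.** Mark one occurrence of $c$ or $d$ in $u$, and one in $v$. Let $K=\lceil3/\varepsilon\rceil$, and suppose that there are at least $\big(M(2K+1)^{2^s}\big)^{4^s}$ cells.

Every sequence of $N^2$ reals has a monotone subsequence of length $N$ (Erdős and Szekeres, 1935). Applying this $2s$ times, we find $M(2K+1)^{2^s}$ cells on which all $f_t$ and $g_t$ are monotone. Cut them into consecutive blocks $B$ of $M$ cells, and put
$$\gamma_t(B)=\min(\operatorname{diam}f_t(B),\operatorname{diam}g_t(B)).$$
Another $s$ applications give $2K+1$ blocks along which every $\gamma_t$ is monotone. Let $A$ be the middle one.

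Place the marked letter of $u$ in the first cell of a random one of the $K$ blocks on the left. Independently, do the same with the marked letter of $v$ on the right. All other letters go to fixed positions in the two outermost gaps and the two gaps bordering $A$.

Consider a candidate with gate $t$ and width $\gamma$. Since $\gamma\le\gamma_t(A)$, all $K$ blocks on one side of $A$ satisfy $\gamma_t(B)\ge\gamma$. By monotonicity, the $K$ possible weights of the marked letter on that side are pairwise at least $\gamma$ apart. So the candidate is hit with probability at most $3/K\le\varepsilon$. This contradiction shows that $n\le2^{2^{O(s)}}$.

**case 2: $L$ is crowded.** By property 2, and after reflecting the array if necessary, there is an inner swap with $v=v_1dzv_2$ in which $dz$ can be pumped. Mark an occurrence of $c$ or $d$ in $u$, and let $h_t\in\{f_t,g_t\}$ be the weight function of the marked letter.

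We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. Suppose that in a sum of independent real random variables, each of $K$ summands lies in any interval of length $\lambda>0$ with probability at most $1-\eta$. Then the sum lies in any such interval with probability at most $C/\sqrt{K\eta}$, where $C$ is an absolute constant. Put

$$G=\lceil2^{s+2}M/\varepsilon\rceil,\quad K=\lceil M(20C/\varepsilon)^2\rceil,\quad R_0=s(G^2+1)K+1,\quad R=2^{s+1}R_0 .$$

Suppose that there is room for consecutive blocks $B_1,\dots,B_R$ of $M$ cells each. As $RM=2^{O(s)}$, it suffices to refute this.

Let $\beta_t(i)=\operatorname{diam}g_t(B_i)$. Let $\sigma_t(i)$ be the $K$th largest of the numbers $\beta_t(j)$ with $j>i$, or 0 if there are fewer than $K$ of them. Then $\sigma_t$ is nonincreasing.

Sort the $RM$ values of $h_t$, and let $Z_t$ consist of every $\lceil RM/G\rceil$th value. Then $|Z_t|\le G$, and an interval that avoids $Z_t$ contains $h_t(x)$ for at most $RM/G$ cells $x$. The *type* of a cell $x\in B_i$ is the set of gates $t$ for which $h_t(x)$ is within distance $\sigma_t(i)$ of $Z_t$.

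Each $B_i$ contains a set $A_i$ of more than $4^s$ cells of equal type. Some $2R_0$ of these sets have the same type $\tau$. Call the first $R_0$ of their indices *early* and the others *late*, and let $i_0$ be the last early index. We choose a late index $i$ such that for every $t$:

(a) $\beta_t(i)\le\sigma_t(i_0)$;

(b) no distance between two points of $Z_t$ lies in $(3\sigma_t(i),3\beta_t(i)]$.

Such an index exists. For each $t$, condition (a) excludes fewer than $K$ late indices. For each $t$ and $\lambda$, at most $K$ indices satisfy $\sigma_t(i)<\lambda\le\beta_t(i)$, since otherwise the first of them would have $\sigma_t(i)\ge\lambda$. So fewer than $R_0$ indices are excluded in total.

Let $A=A_i$. Place the marked letter in a cell $p$, the first cell of $A_j$ for a random early index $j$. In every block $B_j$ with $j>i$, place a $d$ in an independent, uniformly random cell. Put the remaining letters at fixed positions in the gaps, so that the background spells $u$ and $v_1(dz)^{R-i}v_2$.

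Consider a candidate $(t,\theta,x,y)$ of width $\gamma$, and write $\beta=\beta_t(i)$ and $\sigma=\sigma_t(i)$. We have $0<\gamma\le|h_t(x)-h_t(y)|\le\beta$.

**case 2.1: $t\notin\tau$.** By (a), every possible value $h_t(p)$ has distance more than $\sigma_t(i_0)\ge\gamma$ from $Z_t$. So an interval of length $\gamma$ that contains such a value avoids $Z_t$. Conditioned on the other letters, the candidate is therefore hit with probability at most $2RM/(GR_0)\le\varepsilon$.

**case 2.2: $t\in\tau$.** We claim that $\gamma\le5\sigma$. This is clear if $\beta\le\sigma$. Otherwise take $\zeta,\zeta'\in Z_t$ within distance $\sigma$ of $h_t(x)$ and $h_t(y)$. Then $|\zeta-\zeta'|\le\beta+2\sigma\le3\beta$. By (b) we get $|\zeta-\zeta'|\le3\sigma$, and the claim follows.

In particular $\sigma>0$, so there are $K$ blocks $B_j$ with $j>i$ and $\beta_t(j)\ge\sigma$. The weight of the random $d$ in such a block lies in any interval of length $\sigma/2$ with probability at most $1-1/M$. An interval of length $2\gamma$ is covered by 20 such intervals. So the candidate is hit with probability at most $20C\sqrt{M/K}\le\varepsilon$.

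This completes the contradiction in case 2.

**case 3: $L$ is periodic.** This case is analogous to the logarithmic lower bound for parity, see (Wegener, 1991). Take $u,d,v$ from the definition, and place $u$ and $v$ at the ends of the array. Among the other positions, choose $n'\ge(n-|uv|)/2^s$ on which the weights of $d$ in each $S_t$ are all negative or all nonnegative. Switch on $d$ at these positions one after another.

Every $S_t$ is monotone along this sequence of inputs. By induction, the first $t$ gates divide the sequence into at most $2^t$ intervals on which their outputs are constant. By property 1, the output of the circuit changes within any $Q+Q!$ consecutive steps. Hence $n'=O(2^s)$ and $n=O(4^s)$. ∎

For deep languages the cost is nearly linear, and winner-take-all gates do not change this. The proof embeds the index function and counts subfunctions, following (Nechiporuk, 1966). A similar count for threshold gates appears in (Lynch et al., 2017).

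**Theorem 2.5.** *Every regular $L$ has $T_L(n)=O(n)$. If $L$ is deep, then every feedforward circuit of threshold gates and winner-take-all gates for $P^n_L$ has $\Omega(n/\log n)$ gates.*

**Proof:** For the upper bound, simulate the automaton with $O(1)$ gates per input.

If $L$ is deep, property 2 gives a swap $(u_1dyu_2,c,d,v_1dzv_2)$ in which both $dy$ and $dz$ can be pumped. Reserve $m=\Omega(n)$ triples of adjacent positions, with sufficiently long gaps of constant length around them. A *data string* $\xi\in\{0,1\}^m$ places a $d$ at the left or right end of triple $j$, according to $\xi_j$. An *address* $i\le m$ places a $c$ in the middle of triple $i$. It also fills the gaps, independently of $\xi$, so that the input spells

$$u_1(dy)^{i-1}u_2\;\omega\;v_1(dz)^{m-i}v_2 ,$$

where $\omega$ is $cd$ or $dc$ according to $\xi_i$. The output determines $\xi_i$.

The *table* of a gate for $\xi$ is the list of its outputs on all $m$ addresses. Fix the tables of all gates before gate $t$. If $t$ is a threshold gate, $\xi$ affects it only through one real number, which is compared with $m$ fixed numbers. This leaves at most $m+1$ tables.

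If $t$ is a winner-take-all gate, consider the largest weighted value on its input lines from the $2m$ data variables. The table is determined by a variable that attains this maximum, the value of that variable, and whether there is a tie among these lines. This leaves at most $8m$ tables.

The output gate must have $2^m$ different tables. So a circuit with $s$ gates satisfies $(8m)^s\ge2^m$. ∎

The most direct generalization of $P_{LR}$ can now be read off. A *run* of a word is a maximal factor consisting of equal letters.

**Corollary 2.6.** *Let $L$ consist of the words that contain a fixed word $w$ as a subsequence. One threshold gate suffices if $w$ has one run. We have $T_L(n)=\Theta(\log n)$ if $w$ has two runs. If $w$ has three or more runs, $\Omega(n/\log n)$ gates are needed, even with winner-take-all gates.*

**Proof:** For one run, count the letter. For $w=a^ib^j$, every swap exchanges the $i$th $a$ with the $j$th-to-last $b$, so $L$ is not deep. The swaps $(b^ka^{i-1},a,b,b^{j-1}a)$ show that it is crowded.

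Now let $w=c^id^jw'$, where $c\neq d$, $i,j\ge1$, and $w'$ starts with a letter other than $d$. Put $u=d^kc^{i-1}$ and $v=d^{j-1}w'd^k$. Then $ucdv\in L$. In $udcv$, the leftmost embedding of $c^id^j$ passes the first letter of $w'$, and too few letters other than $d$ remain. So $L$ is deep. ∎

## 3 Detection of Single Words

We write $T_w$ for $T_{\{w\}}$. A finite language is neither crowded nor periodic, so it falls into one of the first two rows of the table.

For the upper bounds, number the inputs in reading order by $m$-bit numbers, $m=O(\log n)$. Let $\operatorname{lev}(x,y)$ be the index of the most significant bit in which $x$ and $y$ differ. For $x<y<z$, the levels $\operatorname{lev}(x,y)$ and $\operatorname{lev}(y,z)$ are distinct, and the larger one equals $\operatorname{lev}(x,z)$. Let $\Lambda^-(r)$ and $\Lambda^+(r)$ be the sets of levels $\operatorname{lev}(x,r)$ over the occurrences $x<r$ and $x>r$ of $a$, respectively. The next lemma uses orders of the kind found in scrambling families (Spencer, 1971).

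**Lemma 3.1.** *On inputs with three occurrences of $a$ and exactly one occurrence $r$ of some other fixed letter, $O(\log\log n)$ threshold gates compute $|\Lambda^-(r)|$ and $|\Lambda^+(r)|$.*

**Proof:** For $\phi\in\{0,1\}^m$, order the inputs $x$ by the value of $x\oplus\phi$. One priority gate tells whether $r$ precedes all occurrences of $a$ in this order. This happens exactly if $\phi$ is 1 on $\Lambda^-(r)$ and 0 on $\Lambda^+(r)$, and these two sets are disjoint.

If the bits of $\phi$ are independently 1 with probability $1/3$, this event has probability $(1/3)^{|\Lambda^-|}(2/3)^{|\Lambda^+|}$. That number is a multiple of $1/27$ and determines both sizes. There are only $O(m^3)$ possible pairs of sets. By Hoeffding's inequality, some fixed list of $O(\log m)$ vectors $\phi$ approximates the probability to within $1/60$ for all of them. A constant number of gates evaluates the resulting count. ∎

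For the lower bounds we also apply circuits to real input vectors. The inputs with a given trace form an intersection of halfspaces, and hence a convex set.

**Theorem 3.2.** *$T_{abba}(n)=\Theta(1)$, $T_{abaca}(n)=\Theta(\log\log n)$, and $T_{abab}(n)=\Theta(\log n)$.*

**Proof:** In every swap of $\{abba\}$, one of $u,v$ is empty. So Theorem 2.1 gives the first statement.

The language $\{abaca\}$ has the inner swap $(ab,a,c,a)$, and Theorem 2.3 gives the lower bound. For the upper bound, check with $O(1)$ gates that the letter counts are right, that the first and last letters are $a$, and that the occurrence $r$ of $b$ precedes the occurrence $r'$ of $c$. We claim that there is then an $a$ between $r$ and $r'$ exactly if

$$|\Lambda^+(r)|>|\Lambda^+(r')|\quad\text{or}\quad|\Lambda^-(r')|>|\Lambda^-(r)| .$$

Let $\ell=\operatorname{lev}(r,r')$. If there is no such $a$, then $\Lambda^+(r)$ and $\Lambda^-(r')$ are the images of $\Lambda^+(r')$ and $\Lambda^-(r)$ under $\max(\cdot,\ell)$. So both inequalities fail. If there is an $a$ at $x$ between $r$ and $r'$, we may assume by symmetry that $\operatorname{lev}(r,x)<\ell$. The last $a$ contributes a level of at least $\ell$ to $\Lambda^+(r)$. Hence $|\Lambda^+(r)|=2$, whereas $|\Lambda^+(r')|=1$. Lemma 3.1 now gives the upper bound.

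For $abab$, the upper bound follows from Theorem 2.1. Consider a circuit with $s$ gates, let $N=2^s+1$, and suppose that $n\ge2N^2$. Take $N$ disjoint segments of length $2N$. For $i,j\le N$, let $X_{ij}$ be the input with $a$ at position $j$ and $b$ at position $N+j$ of segment $i$.

In each segment two of the vectors $2X_{ij}$ share a trace, and for two segments this shared trace is the same. So some $2X_{ij}$, $2X_{ij'}$ and $2X_{i'j''}$ with $j\ne j'$ and $i\ne i'$ have equal traces. By convexity, so do $X_{ij}+X_{ij'}$ and $X_{ij}+X_{i'j''}$. But these inputs spell $aabb$ and $abab$. Hence a correct circuit has $n<2(2^s+1)^2$. ∎

**Theorem 3.3.** *$T_{aaba}(n)=O(\sqrt{\log n})$ and $T_{aaba}(n)=\Omega(\sqrt{\log n}/\log\log n)$.*

The square root arises because about $\log n$ scales have to be handled, and the thresholds of one gate among $s$ can reach only about $s$ scales.

**Proof:** *Upper bound.* Check the letter counts, and check that the first and last letters are $a$. It remains to distinguish $aaba$ from $abaa$. Let $r$ be the occurrence of $b$. Using Lemma 3.1, accept if $|\Lambda^-(r)|=2$ and reject if $|\Lambda^+(r)|=2$.

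Otherwise each set contains one level. Let $\ell$ be the larger of the two. Put $F(x)=\sum_jx_j10^j$, where the $x_j$ are the bits of $x$, and consider the linear form

$$Y=\sum_{x\text{ an occurrence of }a}F(x)-3F(r).$$

Then $Y/10^\ell$ is within $1/3$ of an integer $\kappa\in\{\pm1,\pm2\}$. If $\ell\in\Lambda^+(r)$, then $\kappa$ is the number of $a$'s to the right of $r$. Otherwise $-\kappa$ is the number of $a$'s to the left. So the word is $aaba$ exactly if $\kappa\in\{1,-2\}$. Equivalently, an even number of the $4m+1$ values $0$, $\pm10^j/2$, $\pm3\cdot10^j/2$ with $0\le j<m$ are at most $Y$.

We compute this parity by the telescoping method of (Siu et al., 1991). Choose an even $k=O(\sqrt m)$ with $k^2>4m+1$. Sort the values, and pad them with large numbers to a list $\tau_1<\dots<\tau_{k^2}$. A first layer computes the truth values $y_i$ of $Y\ge\tau_{ik}$ for $1\le i<k$. For $1\le j<k$, a gate of the second layer tests

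$$Y\ge\tau_j+\sum_iy_i\,(\tau_{ik+j}-\tau_{(i-1)k+j}).$$

The right side equals $\tau_{hk+j}$, where $h=\sum_iy_i$. The alternating sum of the outputs of the second layer is therefore the desired parity. This uses $O(\sqrt m)$ gates.

*Lower bound.* Consider a circuit with $s\ge2$ gates. Let $f_t(p)$ and $g_t(p)$ now be the weights in $S_t$ of $a$ and $b$ at position $p$. We say that $\theta\in\Theta_t$ *cuts* a triple $(p,q,r)$ of positions if exactly one of the numbers

$$2f_t(p)+f_t(q)+g_t(r),\qquad f_t(p)+2f_t(q)+g_t(r)$$

is at least $\theta$.

**claim:** In any set $I$ of positions, all but $2^{s+1}|I|^2$ triples with $p<r<q$ are cut by a threshold of some gate.

Let $X(p,q,r)$ be the real input with value 2 for $a$ at $p$, value 1 for $a$ at $q$, and value 1 for $b$ at $r$. Fix $r<q$. If $X(p,q,r)$ and $X(p',q,r)$ have the same trace for distinct $p,p'<r$, then so does their midpoint, which spells $aaba$. Hence $X(p,q,r)$ is accepted for all but $2^s$ positions $p<r$. In the same way, for fixed $p<r$, the input $X(q,p,r)$ is rejected for all but $2^s$ positions $q>r$. Whenever the two outputs differ, the first gate at which the traces differ provides a cut. This proves the claim.

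Let $\Theta_t(I)$ be the set of thresholds of gate $t$ that cut some triple in $I^3$. The gate is *alive* on $I$ if this set is nonempty, and we then denote its diameter by $\Delta_t$. When $I$ shrinks, $\Theta_t(I)$ can only shrink. We start with all $n$ positions and repeat the following step as long as $|I|\ge2^{C_0s}$, where $C_0$ is a large constant.

**case 1: For some alive gate $t$, an interval of length $8\Delta_t$ contains $f_t(p)$ for at least $|I|/(4s)$ positions $p\in I$.**

Keep $\Omega(|I|/s)$ positions on which $f_t$ varies by at most $\Delta_t/12$. If $\Delta_t=0$, the gate is now dead. Otherwise, for each remaining $r$, the thresholds of gate $t$ that cut a remaining triple $(p,q,r)$ lie in an interval of length $\Delta_t/4$. So they all lie in the lower half, the middle half or the upper half of the convex hull of the old set $\Theta_t(I)$. Keep a third of the positions $r$ that agree on this choice. We have lost a factor $O(s)$, and gate $t$ is dead or $\Delta_t$ is at most half its old value.

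**case 2: There is no such gate.**

Call $p$ *far* from $q$ if $|f_t(p)-f_t(q)|>4\Delta_t$ for every alive gate $t$. For each $q$, all but at most $|I|/4$ positions of $I$ are far from $q$. Give each of them a $q$-*color*, namely the list of the residues

$$\big\lfloor\log_{4/3}|f_t(p)-f_t(q)|\big\rfloor\bmod6$$

over all alive gates.

For each $q$ in the right half of $I$, some $q$-color contains at least $|I|/(5\cdot6^s)$ positions to the left of $q$. So there are at least $2^{-O(s)}|I|^3$ triples with $p<r<q$ in which $p$ and $r$ are far from $q$ and have the same $q$-color. By the claim, at least half of them are cut if $C_0$ is large. Hence we can fix $p$, $q$ and an alive gate $t$ whose thresholds cut such a triple $(p,q,r)$ for all $r$ in a set $I'$ of size at least $2^{-O(s)}|I|$.

Put $\lambda=f_t(p)-f_t(q)$, and normalize by

$$\hat f(x)=\frac{f_t(x)-f_t(q)}{\lambda},\qquad\pi(r,\theta)=\frac{\theta-g_t(r)-3f_t(q)}{3\lambda}.$$

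If $\theta$ cuts $(p',q',r)$, then $\pi(r,\theta)$ lies in the closed middle third of the interval between $\hat f(p')$ and $\hat f(q')$. So every $r\in I'$ has some $\theta\in\Theta_t(I)$ with $\pi(r,\theta)\in[1/3,2/3]$. Since $|\lambda|>4\Delta_t$, it follows that

$$\pi(r,\theta)\in[1/4,3/4]\quad\text{for all }r\in I'\text{ and all }\theta\in\Theta_t(I).$$

On the other hand, every $x\in I'$ has the same $q$-color as $p$. So $|\hat f(x)|>3/4$ or $|\hat f(x)|<(3/4)^5<1/4$. Keep at least half of $I'$, such that $\hat f$ is always below $1/4$ or always above $3/4$. No threshold of gate $t$ cuts a triple from this set. We have lost a factor $2^{O(s)}$, and gate $t$ is dead.

Case 2 occurs at most $s$ times. To count the steps of case 1 we use a lemma of Goemans, see (Radzik, 1998): if $\alpha\in\mathbb R^s$ and $y_1,\dots,y_N\in\{-1,0,1\}^s$ satisfy $0<\alpha\cdot y_{i+1}\le\frac12\,\alpha\cdot y_i$ for all $i<N$, then $N=O(s\log s)$.

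Every $\Delta_t$ is a difference of two elements of $\Theta_t$. So it has the form $\alpha\cdot y$, where $\alpha$ lists the weights that gate $t$ gives to the earlier gates. Case 1 therefore occurs $O(s\log s)$ times for each gate. The process must end with $|I|<2^{C_0s}$, and so

$$n\le2^{C_0s}\cdot2^{O(s^2)}\cdot s^{O(s^2\log s)} .$$

Thus $\log n=O(s^2\log^2s)$, which gives the lower bound. ∎

## 4 Discussion

The economy of the circuit for $P_{LR}$ extends exactly to the regular patterns that are not deep. These depend only on letter counts and on the order of a bounded number of first and last occurrences of each feature. By placing one gate in each row below the inputs, as in (Legenstein and Maass, 2001), one obtains total wire length $O(n\log n)$ for their circuits with $O(\log n)$ gates. All other regular patterns need $\Omega(n/\log n)$ gates, with or without winner-take-all.

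Two parts of the classification remain incomplete. For deep languages our bounds differ by a factor $\log n$. In the second row of the table we have found three different growth rates, one of them determined only up to a factor $\log\log n$, and we do not know all the rates that occur. In particular, it is open whether a fixed word can require $(\log n)^{\alpha+o(1)}$ threshold gates for an exponent $\alpha$ other than $0$, $1/2$ and $1$.
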